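\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Proj}{\operatorname{Proj}_B}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}

\title{Sharp Error Bounds and Horizon-Free Measurement Libraries\\ for Sequential Quantum State Discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quantum state discrimination can be solved approximately by dynamic programming over a finite belief grid and a finite measurement library. Jeong, Ji, Jang and Jeong bounded the error of this planner by two terms, each of first order in a discretization radius and each accumulating over the horizon $H$. We show that the library error does not accumulate. For a smooth measurement family, $M$ hypotheses and outcome probabilities at least $\eta\ge0$, any library of covering radius $\delta_A$ loses $O(\delta_A^2\min\{H,M^{1/4}/\eta\})$, uniformly in the states and the measurement cost. In Hilbert-space dimension $d$ the loss is also $O(\delta_A^2d^4/\eta^4)$, which depends on neither $H$ nor $M$. A grid of radius $\delta_B$ adds at most $MH\delta_B$. For two qubit states we prove matching lower bounds for every library of projective measurements: the worst-case error of the planner has order exactly $\min\{1,\delta_A^2\min\{H,1/\eta\}+H\delta_B\}$. When pure qubit states are allowed, a library adapted to the ensemble needs only $O(\log H)$ measurements at fixed $M$ and fixed small error, whereas an ensemble-independent library needs $\Omega(H)$.
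\end{abstract}

\tableofcontents

\section{Introduction}

Quantum state discrimination (QSD) asks which of $M$ known states has been prepared. In its sequential form, copies are measured one at a time at a fixed price, and each outcome informs both the next measurement and the decision to stop. Jeong, Ji, Jang and Jeong \cite{JJJJ} treat this problem as a partially observable Markov decision process (POMDP). Their planner replaces the measurement family by a library of covering radius $\delta_A$, and the belief simplex by a grid $B$ of radius $\delta_B$. Their total approximation theorem states that
\begin{equation}\label{eq:old}
\|V_t^*-\hat V_t^h\|_{\infty,B}\le\delta_A\sum_{s=t}^{H-1}K_s+\delta_B\sum_{s=t+1}^{H}L_s^h ,
\end{equation}
where $K_s$ and $L_s^h$ are Lipschitz constants in the action and in the belief. Their explicit $K_s$ requires all outcome probabilities to be at least some $\eta>0$, and it contains a factor $\eta^{-2}$. The bound suggests that the library must be refined whenever the experiment is made longer.

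Our first point is that no such refinement is needed. For the same planner and a smooth family of $k$-outcome measurements on $\mathbb C^d$, Theorem~\ref{thm:total} gives
\begin{equation}\label{eq:new}
\|V_t^*-\hat V_t^h\|_{\infty,B}\le C_\Theta\,\delta_A^2\,
\min\Bigl\{2k(H-t),\ \frac{32kM^{1/4}}{\eta},\ \frac{300d^4}{\eta^4}\Bigr\}+M(H-t)\,\delta_B .
\end{equation}
Here $C_\Theta$ depends only on the measurement family, and $\eta=0$ is allowed. For a family that is merely Lipschitz, $\delta_A$ replaces $\delta_A^2$. The states may be arbitrarily close and the cost may vanish, so the horizon-free bounds are not a consequence of early stopping. They come from a correction argument. The library reproduces each measurement up to a little noise, and the agent cancels most of that noise using its current belief. What remains is charged to the information gained about the hidden state.

Our second point is that \eqref{eq:new} has the right form. Its joint dependence on $\delta_A$, $\delta_B$, $H$ and $\eta$ is attained, up to absolute constants, by two qubit states.

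Section~2 fixes the model and Section~3 discusses earlier work. Section~4 proves the error bounds, and Section~5 converts them into library sizes. Section~6 proves the lower bounds in the binary case, and Section~7 concludes.

\section{Model Formulation and the Projected Planner}

\subsection{Hidden state, measurements, and Bellman recursions}

A hidden index $X\in\{1,\dots,M\}$ is drawn from a belief $b$ in the simplex $\Delta_M$, and the agent receives copies of a state $\rho_X$ on $\mathbb C^d$. The admissible measurements are POVMs $E(\theta)=\{E_o(\theta)\}_{o\in O}$, indexed by a metric space $(\Theta,d_\Theta)$, with $k=|O|\ge2$. Each measurement consumes a copy and costs $c\ge0$. A correct final declaration earns $1$. Put
\[
\ell_i(\theta,o)=\Tr(E_o(\theta)\rho_i),\qquad
\eta(\theta)=\min_{i,o}\ell_i(\theta,o),\qquad
\eta=\inf_\theta\eta(\theta).
\]
Thus $0\le\eta\le\eta(\theta)\le1/k$, and we set $1/0=\infty$. The nondegeneracy condition of \cite{JJJJ}, imposed on the whole simplex, says that $\eta>0$.

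Let $\Pr(o\mid b,\theta)=\sum_ib(i)\ell_i(\theta,o)$, and let $\tau(b,\theta,o)$ be the Bayesian posterior. The exact values are $V_H^*(b)=\max_ib(i)$ and
\[
V_t^*(b)=\max\Bigl\{\max_ib(i),\ \sup_{\theta\in\Theta}\Bigl(-c+\sum_o\Pr(o\mid b,\theta)\,V_{t+1}^*(\tau(b,\theta,o))\Bigr)\Bigr\},
\]
where outcomes of probability zero are omitted. Restricting $\theta$ to a finite library $\Theta^h\subset\Theta$ defines $V_t^h$. If, in addition, each posterior is mapped to a finite grid $B$ by $\Proj:\Delta_M\to B$, one obtains the planner's values $\hat V_t^h$ on $B$. All these values lie in $[0,1]$. The two radii are
\[
\delta_A=\sup_{\theta\in\Theta}\min_{\bar\theta\in\Theta^h}d_\Theta(\theta,\bar\theta),\qquad
\delta_B=\sup_{b\in\Delta_M}\|b-\Proj(b)\|_\infty ,
\]
and $\|\cdot\|_{\infty,B}$ is the supremum norm on $B$. We write $n=H-t$ and assume $n\ge1$, since the three values agree on $B$ when $n=0$.

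\subsection{Policies as trees}

A deterministic policy with budget $n$ is a $k$-ary tree of depth at most $n$, with measurements at internal nodes and declarations at leaves. A run visits nodes $u_0,\dots,u_T$, sees outcomes $o_1,\dots,o_T$, and earns
\[
R=\mathbf 1(\text{declaration}=X)-cT .
\]
By backward induction, $V_t^*(b)$ is the supremum of $\E R$ over trees \cite{SS}. Private randomness cannot improve on this, since a randomized policy is a mixture of trees.

For a finite set $\cF$ of POVMs, let $U_n(b)$ be the optimal value with budget $n$ and measurements in $\cF$. A tree uses finitely many measurements. To bound $V_t^*-V_t^h$, it therefore suffices to bound $U_n-V_t^h$ for every finite subfamily $\cF$ of $\{E(\theta)\}$.

Given a tree and a prior, let $P$ be the joint law of $X$ and the run. At a node $u$ of positive probability, let $b_u$ be the posterior, $p_{u,i}$ the outcome law under hypothesis $i$, and $\bar p_u=\sum_ib_u(i)p_{u,i}$. The child of $u$ for outcome $o$ is $uo$. We drop the subscript $u$ when the node is fixed, and we write
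\[
\cS[f]=\E\sum_{j<T}f(u_j,X).
\]

\begin{lemma}[Cost of an optimal tree]\label{lem:cost}
An optimal tree for a finite family satisfies $c\,\E T\le1$ and $\E R^2\le3$.
\end{lemma}

\begin{proof}
The continuation from a node of positive probability is optimal, so its value is nonnegative. Hence $c\,\E[T-j\mid u_j]\le1$ on $\{j<T\}$, and in particular $c\,\E T\le1$. Since $T^2\le2\sum_{j<T}(T-j)$, we get $c^2\E T^2\le2c\,\E T\le2$. Finally, $R^2\le1+c^2T^2$.
\end{proof}

\section{Positioning Relative to Earlier Work}

Dynamic programming for adaptive discrimination appears in \cite{Higgins,Brandsen}, and \eqref{eq:old} is the closest error bound known to us. For general Markov decision processes, Saldi, Linder and Y\"uksel \cite{SLY} prove first-order rates for action quantization, using discounting or ergodicity to control long horizons. Sensitivity of POMDPs to the observation channel is studied in \cite{DKY} for discounted and average costs. The present problem is undiscounted, and its hidden state never mixes. Song \cite{Song} studies menus of experiments in a local asymptotic regime, whereas our bounds hold at every horizon.

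Several of our tools are borrowed. Simulation of noisy POVMs by mixing and post-processing is the framework of \cite{OGWA,GBTA}. Covering all slightly noisy measurements by finitely many is the shrinking-factor method of \cite{CGRS,Hirsch}, and the quadratic accuracy of polytope approximation is classical \cite{Dudley}. Square roots of posterior masses serve as a potential in Bayesian consistency theory \cite{Walker}. We also use barycentric spanners \cite{AK}, the information carried by a quantized parameter \cite{DVR}, and a three-sample rule in the spirit of Bernoulli factories \cite{KO}.

For independent repetitions of one finite-dimensional experiment, Helgeland \cite{Helgeland} and Mammen \cite{Mammen} showed that an extra observation is worth $O(1/n)$. Lemma~\ref{lem:marginal} is a counterpart for adaptive measurements with optional stopping. Its proof hides a synthetic sample at a random position, an idea from sample amplification \cite{AGHSV}.

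The simulation tools by themselves give a loss proportional to $H$ (Lemma~\ref{lem:linear}). Our main contributions are the two horizon-free bounds, Theorems~\ref{thm:free} and~\ref{thm:Mfree}, and the matching lower bound, Theorem~\ref{thm:sharp}.

\section{Approximation Error Bounds}

We treat the grid first and the library second, and then combine the estimates.

\subsection{Belief-Space Discretization Error}

The grid estimate is elementary. We include it to remove the regularity assumptions from the second term of \eqref{eq:old}.

\begin{proposition}[Grid error]\label{prop:grid}
For every ensemble, library and cost, $\|V_t^h-\hat V_t^h\|_{\infty,B}\le Mn\delta_B$.
\end{proposition}

\begin{proof}
For $s\ge t$, the function $V_s^h$ is a maximum of linear functions with coefficients in $[-cn,1]$. Differences of beliefs sum to zero, so one projection changes $V_s^h$ by at most
\begin{equation}\label{eq:beta}
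\beta=\tfrac M2(1+cn)\delta_B .
\end{equation}
Fix $b\in B$, and let $\phi(c')$ be $\hat V_t^h(b)$ computed with cost $c'\in\mathbb R$. Backward induction gives
\[
\phi(c+\beta)\le V_t^h(b)\le\phi(c-\beta).
\]
It also shows that $\phi$ is convex, nonincreasing and $n$-Lipschitz, with values in $[0,1]$ on $[0,\infty)$. So the error is at most $\phi(c-\beta)-\phi(c)\le n\beta$.

If $c>0$, the error is also at most $\beta/c$. This follows from convexity on $[0,c]$ when $\beta\le c$, and from the trivial bound $1$ otherwise. Finally, $\beta\min\{n,1/c\}\le Mn\delta_B$.
\end{proof}

\subsection{Action-Space Discretization as Measurement Noise}

Call a POVM \emph{simulable} if it can be realized by measuring one copy with a randomly chosen library element and then post-processing classically. For $s\ge0$ define the noisy POVM
\[
E_o^{[s]}=\frac{E_o+sI}{1+ks},
\]
which replaces the outcome by a uniform one with probability $ks/(1+ks)$. Let $\sigma(\theta)\in[0,\infty]$ be the least $s$ for which $E^{[s]}(\theta)$ is simulable, and put $\sigma=\sup_\theta\sigma(\theta)$. The simulable POVMs form a polytope containing the uniform POVM $E^{[\infty]}$. Hence the least $s$ exists, and all larger noise levels are simulable too.

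Give tuples of matrices the norm $\max_o\|E_o\|_{\rm op}$. Let $K$ be the closed convex hull of $\{E(\theta)\}$, and let $r>0$ be its inradius within its affine hull. We exclude the trivial case in which $K$ is a point.

\begin{assumption}[Regularity of the family]\label{ass}
One of the following holds.
\begin{enumerate}
\item[(L)] The map $E$ is $L$-Lipschitz. In this case set $q=1$ and $C_\Theta=2L/r$.
\item[(S)] The space $\Theta$ is a compact connected Riemannian manifold without boundary, and $E$ is $C^2$, with second derivative of norm at most $L'$ along unit-speed geodesics. In this case set $q=2$ and $C_\Theta=L'/r$.
\end{enumerate}
\end{assumption}

Case (S) covers the orbit $\{U^\dagger F_oU\}$ of any POVM under a compact connected unitary group. It covers the family of all $k$-outcome POVMs, parameterized by isometries $\mathbb C^d\to\mathbb C^k\otimes\mathbb C^d$. It also covers the binary and trine families of \cite{JJJJ}, which become circles once outcome relabelings are included.

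\begin{proposition}[Noise level of a library]\label{prop:geom}
Under Assumption~\ref{ass}, $\min\{\sigma,1\}\le C_\Theta\delta_A^q$.
\end{proposition}

\begin{proof}
Let $K^h$ be the convex hull of the library, and let $\Delta=\max_{E\in K}\operatorname{dist}(E,K^h)$. By separation,
\[
\Delta=\sup_{\|f\|\le1}\Bigl(\sup_{\theta\in\Theta}f(E(\theta))-\max_{\bar\theta\in\Theta^h}f(E(\bar\theta))\Bigr),
\]
where $f$ ranges over linear functionals. Under (L), this gives $\Delta\le L\delta_A$. Under (S), the function $f\circ E$ attains its maximum at a critical point. Taylor expansion along a shortest geodesic from that point to the library gives $\Delta\le L'\delta_A^2/2$.

It remains to show $\min\{\sigma,1\}\le2\Delta/r$, and we may assume $0<\Delta\le r/2$. Let $Z$ be the center of an inscribed ball of $K$. Comparing support functions within the affine hull shows that $K^h$ contains the ball of radius $r/2$ about $Z$.

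Write $E(\theta)=A+W$ with $A\in K^h$ and $\|W\|\le\Delta$. Put $s=\Delta/r$ and $F^\pm=Z\pm W/(2s)$, so that $F^\pm\in K^h$. Then
\[
E_o(\theta)+sI=A_o+sF_o^++s(k-1)\,\frac{I-F_o^-}{k-1}.
\]
The last POVM is realized by measuring $F^-$ and reporting a uniformly chosen outcome other than the one observed. The three weights sum to $1+ks$, so $E^{[s]}(\theta)$ is simulable.
\end{proof}

\begin{lemma}[Uncorrected noise]\label{lem:linear}
Replacing each member of a finite family by a noisy version of level at most $s$ lowers $U_n$ by at most $2kns$. In particular, $V_t^*-V_t^h\le2kn\sigma$.
\end{lemma}

\begin{proof}
Run an optimal tree with and without noise, coupled until the first replaced outcome. A replacement occurs with probability at most $ks\,\E T$, and then the rewards differ by at most $1+cn$. By Lemma~\ref{lem:cost}, $(1+cn)\E T\le2n$.
\end{proof}

\subsection{Action-Space Error Independent of the Horizon}

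We now let the agent correct the noise. The following statement is local in $\theta$, which will be useful in Section~5.

\begin{theorem}[Horizon-free library error]\label{thm:free}
Let $\gamma=\sup_\theta\sigma(\theta)\min\{n,1/\eta(\theta)\}$. Then, at every belief,
\[
V_t^*-V_t^h\le32\,kM^{1/4}\gamma .
\]
\end{theorem}

\begin{proof}
Assume $\gamma\le1$, and fix a prior and a finite subfamily. If $\eta(\theta)<1/n$, then $\sigma(\theta)\le\gamma/n$. Replace each such measurement by its simulable version of level $\sigma(\theta)$. By Lemma~\ref{lem:linear}, this loses at most $2k\gamma$. Take an optimal tree for the modified family, with law $P$. We imitate it using the library. Simulable measurements are reproduced exactly, and the others are handled as follows.

\emph{Step 1: correction at one node.}
Fix such a node $u$, with posterior $b$. Its outcome laws satisfy $p_i(o)\ge\eta_0:=\eta(\theta)>0$, and its measurement is simulable at a level $s\le\gamma\eta_0$. In particular $ks\le1$. Write $\langle\cdot\rangle$ for the average over $i\sim b$, and set
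\[
\beta_o=\frac{\langle p_i(o)+s\rangle}{\langle(p_i(o)+s)^2\rangle}\le\frac1{\eta_0+s},
\qquad z_i(o)=\beta_o\,(p_i(o)+s)-1 .
\]
Perform the noisy measurement. On seeing $o$, replace it with probability $s\beta_o$ by an independent draw from $\bar p$. The reported outcome has a law $\tilde p_i$ satisfying
\[
(1+ks)\,\tilde p_i(o)=(p_i(o)+s)(1-s\beta_o)+s\,\bar p(o)\sum_{o'}(1+z_i(o'))\ \ge\ \eta_0 .
\]
Rearranging gives
\begin{equation}\label{eq:resid}
(1+ks)\bigl(\tilde p_i(o)-p_i(o)\bigr)=s\Bigl[-z_i(o)+k\bigl(\bar p(o)-p_i(o)\bigr)+\bar p(o)\sum_{o'}z_i(o')\Bigr].
\end{equation}
By the choice of $\beta_o$,
\[
v:=\sum_o\langle z_i(o)^2\rangle=\sum_o\frac{\langle(p_i(o)-\bar p(o))^2\rangle}{\langle(p_i(o)+s)^2\rangle}.
\]
In the norm $\langle\|\cdot\|_2^2\rangle^{1/2}$, the three bracketed terms of \eqref{eq:resid} are at most $\sqrt v$, $k(1+s)\sqrt v$ and $\sqrt{kv}$. Their sum is at most $3k\sqrt v$. Bounding relative entropy by the $\chi^2$-divergence, we obtain
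\begin{equation}\label{eq:onestep}
\langle\KL(p_i\|\tilde p_i)\rangle\le9k^2s^2v/\eta_0 .
\end{equation}

\emph{Step 2: summation along the run.}
Let $m_o=\langle p_i(o)^2\rangle^{1/2}$. Then $m_o\ge\eta_0$, and $m_o\ge\sqrt{b(i)}\max\{p_i(o),\bar p(o)\}$ for every $i$. Hence
\[
v\le\frac1{\eta_0}\sum_{i,o}\sqrt{b(i)}\,\frac{(p_i(o)-\bar p(o))^2}{\max\{p_i(o),\bar p(o)\}}
\le\frac4{\eta_0}\sum_{i,o}\sqrt{b(i)}\Bigl(\sqrt{p_i(o)}-\sqrt{\bar p(o)}\Bigr)^2 .
\]
Put $\Phi(b)=\sum_i\sqrt{b(i)}\in[1,\sqrt M]$. By Bayes' rule, the last double sum equals
\[
2\Bigl[\Phi(b_u)-\sum_o\bar p(o)\Phi(b_{uo})\Bigr].
\]
Let $Q$ be the joint law of $X$ and the reported run. It has the same null sets as $P$. The chain rule, \eqref{eq:onestep} and telescoping under $P$ give
\begin{equation}\label{eq:KL}
\Gamma:=\KL(P\|Q)\le72k^2\gamma^2\sqrt M .
\end{equation}

\emph{Step 3: control of the cost.}
Closeness of $P$ and $Q$ does not by itself control the expected number of copies, so we add an abort rule. Let $P(u)$ and $Q(u)$ be the probabilities of visiting $u$, averaged over $X$, and let $\Lambda(u)=P(u)/Q(u)$. The agent draws $\omega$ uniformly from $[0,1]$ at the start. At the first node with $\Lambda(u)<\omega$, it stops and declares arbitrarily.

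The agent now measures at $u$ with probability at most $Q(u)\Lambda(u)=P(u)$. Its expected cost is therefore at most that of the optimal tree.

The process $\Lambda(u_{j\wedge T})$ is a $Q$-martingale, so $(1-\Lambda(u_{j\wedge T}))_+$ is a submartingale. By Doob's $L^2$ inequality, the abort probability is
\[
\E_Q\max_{j\le T}(1-\Lambda(u_j))_+\le2\bigl(\E_Q(1-\Lambda(u_T))_+^2\bigr)^{1/2}\le2\sqrt{2\Gamma}.
\]
The last step uses $(1-x)_+^2\le2(x\log x-x+1)$ and data processing. By Pinsker's inequality and \eqref{eq:KL}, the success probability falls by at most
\[
\sqrt{\Gamma/2}+2\sqrt{2\Gamma}\le30kM^{1/4}\gamma .
\]
Adding the initial loss $2k\gamma$ completes the proof.
\end{proof}

The residual \eqref{eq:resid} is the noise level times a quantity that vanishes when the plausible hypotheses predict the same outcome law. A step can thus be inaccurate only if it is informative, and a static hidden state has a bounded amount of information to reveal.

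\subsection{Action-Space Error Independent of the Number of Hypotheses}

To remove $M$, we bound the derivative of the optimal value with respect to the noise level. In the three lemmas below, $\cF$ is a finite family whose outcome probabilities are all at least $\eta>0$, and the tree is optimal for $U_n(b)$. For vectors $g_{u,i}\in\mathbb R^O$ with $\sum_og_{u,i}(o)=0$, define
\[
\cD[g]=\E\Bigl[R\sum_{j<T}\frac{g_{u_j,X}(o_{j+1})}{p_{u_j,X}(o_{j+1})}\Bigr].
\]
This is the derivative of $\E R$ when the outcome laws move in the direction $g$.

\begin{lemma}[Perturbation of outcome laws]\label{lem:score}
(i) We have $|\cD[g]|\le\bigl(3\,\cS[\|g\|_2^2]/\eta\bigr)^{1/2}$.

(ii) Let $p'_{u,i}$ be outcome laws that equal $p_{u,i}$ at depths $\ge m$. Choose $J$ uniformly from $\{0,\dots,m-1\}$, and use $p'$ in place of $p$ at depth $J$ only. Then the expectation of $R$ becomes $U_n(b)+\cD[p'-p]/m$.
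\end{lemma}

\begin{proof}
Given $X$, the summands $g/p$ are martingale differences with conditional variance at most $\|g\|_2^2/\eta$. Cauchy--Schwarz and Lemma~\ref{lem:cost} give (i). For (ii), given $J$, the new law has density $1+\mathbf 1(J<T)(p'-p)/p$ with respect to $P$, where the ratio is evaluated at depth $J$. Average over $J$.
\end{proof}

\begin{lemma}[Value of one additional copy]\label{lem:marginal}
For all $n\ge1$ and all $b$,
\[
U_n(b)-U_{n-1}(b)\le\frac{120\,d^4}{\eta^2\,n}.
\]
\end{lemma}

\begin{proof}
Let $C=120d^4/\eta^2$. We use induction on $n$, the case $n=1$ being trivial. For $n\ge2$, put $m=\lfloor n/2\rfloor\ge n/3$. We try to save a copy at a random depth below $m$.

\emph{Coordinates.}
The vectors $(\Tr E_o\rho_i)_{i\le M}$, for $E\in\cF$ and $o\in O$, span a space of dimension $D\le d^2$. Choose $D$ of them that span the largest volume. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. Let $x_i\in[0,1]^D$ list the $i$th entries of the chosen vectors. At each node we can then write
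\[
p_i(o)=e_o\cdot x_i,\qquad\|e_o\|_2^2\le D .
\]
Moreover, for any coordinate $l$, one copy yields a bit with mean $x_X(l)$.

Let $\bar x$ and $\Sigma$ be the posterior mean and covariance of $x_X$ at the node, and set
\[
\lambda=\frac{512D^3}{\eta^2m},\qquad f_o=(\Sigma+\lambda I)^{-1}\Sigma e_o .
\]
Since $(\sum_oe_o)\cdot x_i=1$ for all $i$, we have $\sum_of_o=0$. Call the node \emph{good} if $\sum_o\|f_o\|_2^2\le(\eta/(8D))^2$, and \emph{bad} otherwise.

\emph{Bad nodes are rare.}
Outcome $o$ moves $\bar x$ by $\Sigma e_o/\bar p(o)$. The expected next covariance is therefore
\[
\Sigma-\sum_o\frac{\Sigma e_oe_o^\top\Sigma}{\bar p(o)} .
\]
The function $\Sigma\mapsto D-\lambda\Tr(\Sigma+\lambda I)^{-1}$ is concave, takes values in $[0,D]$, and has gradient $\lambda(\Sigma+\lambda I)^{-2}$. Its expected decrease at the node is thus at least $\lambda\sum_o\|f_o\|_2^2$. Hence the expected number of bad nodes on a run is at most $(D/\lambda)(8D/\eta)^2=m/8$.

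\emph{A synthetic outcome.}
At a good node, with probability $7/8$, draw the outcome from $\bar p$ without using a copy. Otherwise choose $l$ uniformly from $\{1,\dots,D\}$, obtain a bit $\xi$ with mean $x_X(l)$, and draw the outcome from
\[
\bar p(o)+8Df_o(l)\,(\xi-\bar x(l)).
\]
This is a probability vector because the node is good and $\bar p(o)\ge\eta$. The resulting law is $p'_i(o)=\bar p(o)+f_o\cdot(x_i-\bar x)$, and
\[
\sum_ib_u(i)\bigl(p_i(o)-p_i'(o)\bigr)^2=\lambda^2e_o^\top\Sigma(\Sigma+\lambda I)^{-2}e_o\le\lambda D/4 .
\]
At bad nodes and at depths $\ge m$, measure as usual and put $p'=p$. Then
\[
\cS[\|p'-p\|_2^2]\le mk\lambda D/4=128kD^4/\eta^2 .
\]
Since $k\le1/\eta$, Lemma~\ref{lem:score}(i) gives $|\cD[p'-p]|\le20D^2/\eta^2\le C/6$.

\emph{Meeting the budget.}
Apply this rule at a uniform depth $J<m$. The policy uses at most $T$ copies, so by Lemma~\ref{lem:score}(ii) it earns at least $U_n(b)-C/(2n)$. It uses at most $n-1$ copies unless a copy is consumed at depth $J$. The run up to depth $J$ has law $P$, so that event has probability at most $1/8+1/8$.

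On that event, let $b'$ be the true posterior after the copy is consumed. The rest of the policy is worth at most $U_{n-J-1}(b')$. Replace it by an optimal policy with budget $n-J-2$. Since $n/2\le n-J-1<n$, the induction hypothesis bounds the conditional loss by $2C/n$. The new policy has budget $n-1$, so
\[
U_{n-1}(b)\ge U_n(b)-\frac C{2n}-\frac14\cdot\frac{2C}n=U_n(b)-\frac Cn.\qedhere
\]
\end{proof}

\begin{lemma}[Fourth powers of prediction errors]\label{lem:four}
We have $\cS[\|p_{u,X}-\bar p_u\|_1^4]\le192d^2$.
\end{lemma}

\begin{proof}
On Hermitian matrices consider the seminorm $Y\mapsto\max_{E\in\cF}\sum_o|\Tr E_oY|$, which equals $1$ on states. For $\epsilon>0$, the usual volume argument partitions the ensemble into at most $(1+4/\epsilon)^{d^2}$ cells of diameter at most $\epsilon$.

Let $Z$ be the cell containing $\rho_X$, and let $\bar p_{u,Z}$ be the outcome law given $u$ and $Z$. Then $\|p_{u,X}-\bar p_{u,Z}\|_1\le\epsilon$. By the chain rule, $\cS[\KL(\bar p_{u,Z}\|\bar p_u)]$ is the mutual information between $Z$ and the run. It is therefore at most $d^2\log(1+4/\epsilon)\le4d^2/\epsilon$.

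With $y=\|p_{u,X}-\bar p_u\|_1\le2$, Pinsker's inequality gives $\cS[(y-\epsilon)_+^2]\le8d^2/\epsilon$. The claim follows from the identity $y^4=12\int_0^2(y-\epsilon)_+^2\,\epsilon\,d\epsilon$.
\end{proof}

\begin{theorem}[Library error free of $H$ and $M$]\label{thm:Mfree}
If $\eta>0$, then at every belief
\[
V_t^*-V_t^h\le300\,d^4\eta^{-4}\sigma .
\]
\end{theorem}

\begin{proof}
Let $kp-1$ denote the direction with entries $kp_{u,i}(o)-1$. We first show that, in the setting of the preceding lemmas,
\begin{equation}\label{eq:deriv}
\cD[kp-1]\le300d^4\eta^{-4}.
\end{equation}

At a node, perform its measurement on three copies, with outcomes $a,a',a''$. Put
\[
\zeta_o=\frac2{\bar p(o)}-\frac{\mathbf 1(a''=o)}{\bar p(o)^2}\ \in\ \Bigl[\frac2\eta-\frac1{\eta^2},\ \frac2\eta\Bigr].
\]
Report $a$ with probability $\frac12\bigl(1+\eta^2(\zeta_{a'}-\zeta_a)\bigr)\in[0,1]$, and report $a'$ otherwise.

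Fix a hypothesis $i$, write $\E_i$ for expectation under it, and let $y_o=p_i(o)/\bar p(o)-1$. Then $p_i(o)\,\E_i\zeta_o=1-y_o^2$. The reported law $p_i'$ therefore satisfies
\[
p_i'(o)-p_i(o)=\eta^2p_i(o)\sum_{o'}p_i(o')\,\E_i(\zeta_{o'}-\zeta_o)=\eta^2\bigl[kp_i(o)-1+g_i(o)\bigr],
\]
where $g_i(o)=y_o^2-p_i(o)\|y\|_2^2$. The entries of $g_i$ sum to zero, and $\|g_i\|_2\le2\eta^{-2}\|p_i-\bar p\|_1^2$. Lemmas~\ref{lem:score}(i) and~\ref{lem:four} give $|\cD[g]|\le48d\,\eta^{-5/2}$.

Use the three-copy rule at a uniform depth $J<n$. This is a policy with budget $n+2$, and its expected extra cost is $2c\,\E T/n\le2/n$. By Lemmas~\ref{lem:score}(ii) and~\ref{lem:marginal},
\[
\cD[p'-p]\le n\bigl(U_{n+2}(b)-U_n(b)\bigr)+2\le240d^4\eta^{-2}+2 .
\]
Since $\cD[kp-1]=\eta^{-2}\cD[p'-p]-\cD[g]$, this proves \eqref{eq:deriv}.

Now assume $\sigma<\infty$, and fix a prior and a finite subfamily. Let $W(s)$ be the optimal value when all its measurements have noise level $s$. The noisy laws $p^{[s]}=(p+s)/(1+ks)$ still have entries at least $\eta$, because $k\eta\le1$. They satisfy
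\[
\frac{\mathrm d}{\mathrm ds}\,p^{[s]}=-\frac{kp^{[s]}-1}{1+ks}.
\]
The function $W$ is a maximum of finitely many smooth functions, one for each tree. It is locally Lipschitz, and its right derivative at $s$ is at least the derivative for a tree that is optimal at $s$. By \eqref{eq:deriv}, applied to the noisy family, this is at least $-300d^4\eta^{-4}$. Integrate over $[0,\sigma]$ and use $W(\sigma)\le V_t^h(b)$.
\end{proof}

Compared with Theorem~\ref{thm:free}, the two extra copies make the residual quadratic in the prediction error, so that Lemma~\ref{lem:four} applies. Lemma~\ref{lem:marginal} pays for those copies.

\subsection{Total Approximation Error Bound}

\begin{theorem}[Total approximation error]\label{thm:total}
Suppose Assumption~\ref{ass} holds, so that $q=2$ for a smooth family and $q=1$ for a Lipschitz family. Let $n=H-t\ge1$ and
\[
\kappa_n=\min\Bigl\{2kn,\ \frac{32kM^{1/4}}\eta,\ \frac{300d^4}{\eta^4}\Bigr\}.
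\]
For every ensemble, cost $c\ge0$, library and grid,
\[
0\le V_t^*-V_t^h\le C_\Theta\kappa_n\delta_A^q
\qquad\text{and}\qquad
\|V_t^*-\hat V_t^h\|_{\infty,B}\le C_\Theta\kappa_n\delta_A^q+Mn\delta_B .
\]
For an arbitrary belief $b$,
\[
|V_t^*(b)-\hat V_t^h(\Proj(b))|\le C_\Theta\kappa_n\delta_A^q+2Mn\delta_B .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:linear} and Theorems~\ref{thm:free} and~\ref{thm:Mfree} give $V_t^*-V_t^h\le\kappa_n\sigma$. The difference lies in $[0,1]$ and $\kappa_n\ge1$, so $\sigma$ may be replaced by $\min\{\sigma,1\}$. Propositions~\ref{prop:geom} and~\ref{prop:grid} then give the first two claims.

For the last claim, it remains to bound $|V_t^h(b)-V_t^h(\Proj(b))|$ by $Mn\delta_B$. If $c\le1$, this follows from \eqref{eq:beta}. If $c>1$, then $V_t^h(b)=\max_ib(i)$, which is $1$-Lipschitz.
\end{proof}

\begin{remark}
The corrections above appear only in the proofs, and the planner is unchanged. The bound with $2kn$ also applies to the pure-state examples of \cite{JJJJ}, for which $\eta=0$.

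In \cite{JJJJ}, the Lipschitz assumption is placed on the likelihoods $\ell_i(\theta,o)$ rather than on the operators. This also suffices for $q=1$. A simulation only has to reproduce the statistics of $\rho_1,\dots,\rho_M$, so Proposition~\ref{prop:geom} can be applied to the likelihood tables. The constant then depends on those tables, but still not on $H$ or $c$.
\end{remark}

\section{Complexity and the Size of the Measurement Library}

The planner's offline cost is proportional to $|\Theta^h|$. Let $\Theta$ be a fixed smooth family of dimension $m$, and ask for library error at most $\varepsilon\in(0,1)$. With the explicit constants of \cite{JJJJ}, the bound \eqref{eq:old} calls for at least order $(H/(\eta^2\varepsilon))^m$ measurements. Since $\Theta$ has $\delta$-nets of size $O(\delta^{-m})$, Theorem~\ref{thm:total} lowers this to
\[
O\bigl((\kappa_H/\varepsilon)^{m/2}\bigr).
\]
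For fixed $\eta>0$, this is $O(\varepsilon^{-m/2})$, uniformly in $H$ and $M$.

When $\eta=0$, the local form of Theorem~\ref{thm:free} still helps. For the rest of the paper, $\Theta$ is the Bloch sphere with the angular metric, and $E(\theta)$ is the projective qubit measurement with Bloch vectors $\pm\theta$. Replacing $\theta$ by $-\theta$ only relabels outcomes, so we take libraries to be closed under this map. In particular $\delta_A\le\pi/2$.

\begin{proposition}[Libraries adapted to the ensemble]\label{prop:adapt}
For any $M$ qubit states, pure or mixed, there is a library of $O(M^{5/4}\varepsilon^{-1}\log(2H))$ projective measurements with $V_0^*-V_0^h\le\varepsilon$ for all beliefs and costs.
\end{proposition}

\begin{proof}
Let $\gamma=\varepsilon/(64M^{1/4})$. Choose an eigenbasis of each $\rho_i$, with Bloch vectors $\pm\nu_i$, and let $\varphi(\theta)$ be the distance from $\theta$ to these $2M$ points. Then
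\[
\eta(\theta)\ge\sin^2(\varphi(\theta)/2)\ge\varphi(\theta)^2/10 .
\]
Put $r_j=2^j/\sqrt H$ for $j=0,1,\dots$, up to the first index with $r_j\ge2$, and put $\delta_j=\sqrt\gamma\,r_j/20\le1/40$. For each $j$, include in the library a $\delta_j$-net of $\{\varphi\le2r_j\}$. Each net needs $O(M/\gamma)$ points, which gives the stated size.

Given $\theta$, take the least $j$ with $\varphi(\theta)\le r_j$. Then $\max\{\eta(\theta),1/H\}\ge r_j^2/40$. For any unit vector $w\perp\theta$, the point at distance $2\delta_j$ from $\theta$ in direction $w$ lies within $\delta_j$ of a net point $y$. This point satisfies $y\cdot w>0$ and lies within $3\delta_j$ of $\theta$.

By separation in the tangent plane, some mixture of the net points within $3\delta_j$ of $\theta$ therefore equals $a\theta$, with $a\ge\cos3\delta_j$. This mixture realizes $E^{[s]}(\theta)$ with $1+2s=1/a$. Hence
\[
\sigma(\theta)\le\tfrac12(\sec3\delta_j-1)\le3\delta_j^2\le\gamma r_j^2/40 .
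\]
Theorem~\ref{thm:free}, with $k=2$, bounds the loss by $64M^{1/4}\gamma=\varepsilon$.
\end{proof}

\section{Working Example: Sharpness in the Binary Case}

We take two qubit states, the uniform prior and $c=0$. The symbols $\gtrsim$ and $\asymp$ hide only absolute constants.

Suppose $\rho_i=\operatorname{diag}(a_i,1-a_i)$ in a common basis. On these states, every measurement is a post-processing of a coin with bias $a_X$. So $V_0^*=\frac12+\frac12F$, where $F$ is the total variation distance between $H$ tosses of the two coins. The Hellinger bound, and Pinsker's inequality together with $\KL\le\chi^2$, give
\begin{equation}\label{eq:TV}
1-\exp\Bigl(-\frac H2\bigl(\sqrt{a_1}-\sqrt{a_2}\bigr)^2\Bigr)\ \le\ F\ \le\ |a_1-a_2|\sqrt{\frac H{2a_2(1-a_2)}} .
\end{equation}

\subsection{Lower Bound for the Measurement Library}

\begin{proposition}[Library lower bound]\label{prop:lowA}
For every library, $H\ge1$ and $\eta\in[0,1/4]$, there are two states with eigenvalues at least $\eta$ such that
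\[
V_0^*-V_0^h\gtrsim\min\bigl\{1,\ \delta_A^2\min\{H,1/\eta\}\bigr\}.
\]
\end{proposition}

\begin{proof}
Put $\mu=\max\{\eta,1/(4H)\}$, $a_2=\mu$ and $a_1=\mu+\frac12\sqrt{\mu/H}\le2\mu$. For $x\ge0$, let
\[
a_i(x)=\tfrac12+e^{-x}\bigl(a_i-\tfrac12\bigr)\in\bigl[\mu,\tfrac12\bigr],
\]
and let $F(x)$ be the corresponding distance. We have $(\sqrt{a_1}-\sqrt{a_2})^2\ge1/(24H)$ and $a_2(x)(1-a_2(x))\ge(1-e^{-2x})/4$. So \eqref{eq:TV} yields
\[
F(0)\ge\frac1{49},\qquad F(x)^2\le\frac\mu{2(e^{2x}-1)}\le\frac\mu{4x}.
\]
Let $x_0=\delta_A^2/2$ and $L=\lceil2500\mu/x_0\rceil$. Then $F(Lx_0)\le1/100$, so some $j\in\{0,\dots,L-1\}$ satisfies
\[
F(jx_0)-F((j+1)x_0)\ge\frac1{100L}.
\]
Take the states with biases $a_i(jx_0)$, diagonal along an axis at distance $\delta_A$ from the library. A library measurement at angle $\psi$ to this axis multiplies each bias minus $\frac12$ by $\cos\psi$. Since $|\cos\psi|\le\cos\delta_A\le e^{-x_0}$, it is a post-processing of the coin with biases $a_i((j+1)x_0)$. Hence
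\[
V_0^*-V_0^h\ge\frac1{200L}\gtrsim\min\{1,\delta_A^2/\mu\},
\]
and $1/\mu\ge\min\{H,1/\eta\}$.
\end{proof}

Comparing areas gives $\delta_A^2\gtrsim1/|\Theta^h|$. So, for $\varepsilon$ below an absolute constant, a single library serving all such pairs needs $\Omega(\min\{H,1/\eta\}/\varepsilon)$ measurements. This matches the size obtained in Section~5 with $m=2$. At $\eta=0$ it is linear in $H$, whereas the adapted library of Proposition~\ref{prop:adapt} is logarithmic.

\subsection{Lower Bound for the Belief Grid}

Identify a belief with the probability $b$ of hypothesis $1$. Let $B=\{0,1/N,\dots,1\}$ with $N$ even, and use nearest-point projection, so that $\delta_B=1/(2N)$.

\begin{proposition}[Grid lower bound]\label{prop:lowB}
For every library and $H\ge1$, there are two states with eigenvalues at least $1/4$ such that $|V_0^*-\hat V_0^h|\gtrsim\min\{1,H\delta_B\}$.
\end{proposition}

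\begin{proof}
Take states diagonal along a library axis, with $a_2=\frac14$ and $a_1=\frac14+w$. Put $\bar a=\frac14+bw$. The two outcomes of the coin move the belief by
\[
\frac{b(1-b)w}{\bar a}\qquad\text{and}\qquad-\frac{b(1-b)w}{1-\bar a}.
\]
Any outcome of any other measurement moves it by a convex combination of these amounts.

Suppose first that $H\le64$ or $H\ge N^2/1000$, and take $w=1/(4N)$. Every move is shorter than $\delta_B$. The projected belief therefore never changes, and $\hat V_0^h=\frac12$. On the other hand, $F\ge w$ from a single toss, and $F\ge1-e^{-Hw^2/4}$ by \eqref{eq:TV}. These two bounds prove the claim in the two ranges.

Now suppose $64<H<N^2/1000$, so that $N>250$, and take $w=1/N$. For $b\in[\frac12,\frac34]$ we have $\bar a\in[0.25,0.3]$. The upward move then lies in $[5/(8N),1/N]$, and the downward move is shorter than $\delta_B$. So the projected belief rises by one grid point with probability at least $\frac14$, and otherwise stays in place.

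Measuring $m=\min\{H,\lfloor N/4\rfloor\}$ times shows that $\hat V_0^h\ge\frac12+m/(4N)$. By \eqref{eq:TV}, $V_0^*\le\frac12+\sqrt H/N$. In this range $\sqrt H\le\min\{H/8,N/31\}\le m/6$, so the error is at least $m/(12N)$.
\end{proof}

\subsection{Exact Order of the Total Error}

\begin{theorem}[Sharpness of the total bound]\label{thm:sharp}
Fix any library, $H\ge1$, $\eta\in[0,1/4]$ and even $N$. Let $\mathcal E$ be the supremum of $\|V_0^*-\hat V_0^h\|_{\infty,B}$ over all costs $c\ge0$ and all pairs of qubit states with eigenvalues at least $\eta$. Then
\[
\mathcal E\asymp\min\bigl\{1,\ \delta_A^2\min\{H,1/\eta\}+H\delta_B\bigr\}.
\]
\end{theorem}

\begin{proof}
For these states all outcome probabilities are at least $\eta$, so Theorem~\ref{thm:total} gives the upper bound.

Put $A=\min\{1,\delta_A^2\min\{H,1/\eta\}\}$ and $G=\min\{1,H\delta_B\}$. Proposition~\ref{prop:lowB} gives $\mathcal E\gtrsim G$. Propositions~\ref{prop:lowA} and~\ref{prop:grid} give $\mathcal E+2G\gtrsim A$. Together these imply $\mathcal E\gtrsim A+G$.
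\end{proof}

\section{Conclusion}

The two discretizations in the projected planner behave differently. Rounding a belief can bias it in the same direction at every stage, so the grid error does grow linearly with the horizon. Restricting the measurements acts as noise that the agent can correct. For smooth families its cost is quadratic in the covering radius, and its worst case stops growing once the horizon reaches order $1/\eta$, for fixed $M$. In fixed dimension and for fixed $\eta>0$, this cost is also bounded uniformly in the number of hypotheses.

Our lower bounds concern two qubit states. They settle the dependence on $\delta_A$, $\delta_B$, $H$ and $\eta$, but we do not claim that the factors involving $M$, $k$ and $d$ are optimal. In particular, we do not know whether $\eta^{-4}$ in Theorem~\ref{thm:Mfree} can be replaced by $\eta^{-1}$.

\end{document}
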